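\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{{\bf R}}
\newcommand{\ZZ}{{\bf Z}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\F}{{\cal F}}
\newcommand{\K}{{\cal K}}
\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\BB}{{\cal B}}
\newcommand{\PP}{{\cal P}}
\newcommand{\Ind}{{\mathbb I}}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\w}{\widehat}
\renewcommand{\Re}{{\rm Re\,}}
\renewcommand{\Im}{{\rm Im\,}}

\title{On the critical norm for linear weak predictability\\ with a single spectral zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper investigates how linear weak predictability of a continuous time process depends on the $L_p$-norm used to measure the error. For a bounded integrable process, the exponents $p$ that allow prediction form an upper subset of $[1,+\infty]$, and this set contains $2$ exactly when the Kolmogorov--Krein logarithmic integral diverges. We show that every upper subset occurs. The process can be chosen with a Fourier transform that is smooth and positive away from a single zero, and integrable with any prescribed weight that grows slower than all powers. In particular, the Kolmogorov--Krein condition is not necessary for any $p>2$ and is not sufficient for any $p<2$. Power weights cannot be allowed in this result: if an absolute moment of some positive order is finite, then the Kolmogorov--Krein condition is equivalent to predictability for every $p\ge 2$. A discrete time version answers a question of Le Manach on cyclic vectors in $\ell_p(\ZZ)$.
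\end{abstract}

\section{Introduction}

This paper concerns prediction of a single deterministic path $x:\R\to\R$ by linear time invariant filters. Dokuchaev \cite{D17} calls a process linearly $\Y_p$-predictable in the weak sense if certain anti-causal convolutions of it can be approximated in the $L_p$-norm by causal ones. His definition covers all $p\in[1,+\infty]$. His theorems treat $p=2$ and $p=+\infty$ and give the same answer in both cases. We ask whether this agreement is forced: {\em for which sets of exponents $p$ can one and the same process be predictable?}

The following is known about this question and about the related problem of completeness of translates. Here $X$ is the Fourier transform of $x$.
\begin{itemize}
\item For $p=2$, Krein's theorem (see, e.g., \cite{DM}) shows that predictability is equivalent to the Kolmogorov--Krein condition
\begin{equation}\label{KK}
\int_{-\infty}^{\infty}\frac{\log|X(i\om)|}{1+\om^2}\,d\om=-\infty .
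\end{equation}
\item If $|X(i\om)|\le C\exp(-c|\om|^{-q})$ with $c>0$ and $q>1$, then explicit predictors work for both $p=2$ and $p=+\infty$ \cite{D17}.
\item In discrete time, for $X\in C^\infty$, divergence of the logarithmic integral gives predictability in the topology of $C^\infty$, and hence in every $\ell_p$ \cite{Mak}. Sufficient conditions for H\"older continuous $X$ are given in \cite{LM}.
\item For a generic sequence in $\ell_1(\ZZ)$ whose transform vanishes at a given point, the delays span $\ell_p(\ZZ)$ for all $p\in(1,+\infty)$ at once; see \cite{AAG} and \cite{LM}, Section 3.
\item Completeness of {\em all} translates can depend on $p$ if $X$ has a large zero set \cite{Beu,New}. For $1<p<2$, it is not determined by this set \cite{LO}.
\item Using \cite{LO}, Le Manach \cite{LM} showed that the zero set and the logarithmic integral together do not decide completeness of the delays in $\ell_p(\ZZ)$, $1<p<2$. In his negative example, the system of all translates is already incomplete, so the example does not exhibit a failure of prediction. He asked if this feature can be removed (\cite{LM}, Remark 3.7).
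\end{itemize}

The present paper gives a complete answer to our question for bounded integrable processes. Predictability for one exponent implies predictability for all larger ones, and there is no other restriction (Theorem \ref{Th1}). The critical exponent can be placed anywhere, on either side of $2$, and it can be included or excluded. All this happens for a nonnegative spectrum with just one zero, so the size of the zero set plays no role. Critical exponents above $2$ give processes that can be predicted uniformly in time with any accuracy although (\ref{KK}) fails. This effect is compatible with any subpolynomial moment condition, and it is excluded by any power moment condition (Theorem \ref{Th2}). The same construction answers Le Manach's question (Theorem \ref{Th3}).

Section \ref{secDef} contains the definitions and two background facts. The main theorems are stated in Section \ref{secM}, and their counterparts for completeness of delays are stated in Section \ref{secD}. All proofs are collected in Section \ref{secP}. Section \ref{secC} lists some limitations and remaining questions.

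\section{Definitions and background}\label{secDef}

Processes are real valued, $L_p=L_p(\R)$, and $\Ind$ is the indicator function. We write
\[
X(i\om)=(\F x)(i\om)=\int_{-\infty}^\infty e^{-i\om t}x(t)\,dt .
\]
The next two definitions are those of \cite{D17}, specialized to a single process.

\begin{definition}
The class $\K$ consists of the real linear combinations of the functions $t^ne^{at}\Ind_{\{t\le0\}}$, where $a>0$ and $n=0,1,\dots$. The class $\w\K$ consists of the real functions in $L_2$ that vanish for $t<0$ and have a bounded Fourier transform.
\end{definition}

\begin{definition}
Let $x\in L_1\cap L_\infty$ and $p\in[1,+\infty]$. The process $x$ is linearly $\Y_p$-predictable in the weak sense if
\[
\inf_{\w\kappa\in\w\K}\|\kappa*x-\w\kappa*x\|_{L_p}=0\quad\hbox{for every }\kappa\in\K .
\]
We denote by $\PP(x)$ the set of all such $p$.
\end{definition}

These convolutions are continuous, so $p=+\infty$ corresponds to the uniform norm. We call $J\subset[1,+\infty]$ an {\em upper set} if $[p,+\infty]\subset J$ for all $p\in J$. Thus an upper set is empty or has the form $[p_0,+\infty]$ or $(p_0,+\infty]$.

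\begin{proposition}\label{Pr1}
Let $x\in L_1\cap L_\infty$.
\begin{itemize}
\item[(i)] $\PP(x)$ is an upper set.
\item[(ii)] $2\in\PP(x)$ if and only if (\ref{KK}) holds.
\end{itemize}
\end{proposition}

This proposition restates Young's inequality and Krein's theorem in the present terms.

The class $\X(q,c)$ of \cite{D17} consists of $x\in L_2$ such that $|X(i\om)|\exp(c|\om|^{-q})$ is essentially bounded. For its bounded integrable members, the choice of the norm hardly matters.

\begin{proposition}\label{Pr2}
If $x\in\X(q,c)\cap L_1\cap L_\infty$ for some $q\ge1$ and $c>0$, then $(1,+\infty]\subset\PP(x)$. If $X(i\om)=\exp(-\om^2-\om^{-2})$, then $\PP(x)=[1,+\infty]$.
\end{proposition}

\section{The main results}\label{secM}

We call a measurable function $W:\R\to[1,+\infty)$ a {\em subpolynomial weight} if $W(t)(1+|t|)^{-\alpha}$ is bounded for every $\alpha>0$.

\begin{theorem}\label{Th1}
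Let $J\subset[1,+\infty]$ be an upper set, and let $W$ be a subpolynomial weight. There exists a real even process $x\in L_1\cap L_\infty$ such that
\begin{itemize}
\item[(i)] $\PP(x)=J$;
\item[(ii)] $X(0)=0$, and $X(i\om)$ is positive and infinitely differentiable for $\om\ne0$;
\item[(iii)] $\int_{-\infty}^\infty W(t)|x(t)|\,dt<+\infty$.
\end{itemize}
\end{theorem}

Together with Proposition \ref{Pr1}(i), this describes all sets $\PP(x)$ for $x\in L_1\cap L_\infty$. The choices $J=(2,+\infty]$, $J=[2,+\infty]$, and $J=\{+\infty\}$ give the following.

\begin{corollary}\label{Cor1}
Among the processes in $L_1\cap L_\infty$ with properties (ii) and (iii), there are
\begin{itemize}
\item[(a)] a process that violates (\ref{KK}) and is predictable for all $p>2$;
\item[(b)] a process that satisfies (\ref{KK}) and is not predictable for any $p<2$;
\item[(c)] a process that is predictable in the uniform norm and for no finite $p$.
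\end{itemize}
\end{corollary}

The next theorem shows that Theorem \ref{Th1} is false for every weight $W(t)=(1+|t|)^\alpha$, $\alpha>0$.

\begin{theorem}\label{Th2}
Let $x\in L_1\cap L_\infty$, and let $\int_{-\infty}^\infty|t|^\alpha|x(t)|\,dt<+\infty$ for some $\alpha>0$. If (\ref{KK}) fails, then $\PP(x)$ is empty. Hence, for each $p\in[2,+\infty]$, such a process is linearly $\Y_p$-predictable in the weak sense if and only if (\ref{KK}) holds.
\end{theorem}

Let us outline the idea behind Theorem \ref{Th1}. Consider a very narrow notch in a periodic spectrum that lowers the logarithmic mean by a small number $\delta$. It lowers the logarithm of the best $\ell_p$-error by an amount of order $\delta^{1/(p-1)}$, which depends on $p$. We superpose many dilated copies of this notch, so that their total effect is large for one exponent and bounded for a smaller one. All notches sit at roots of unity of a common order $\nu$, and multiplication by $|1-w^\nu|^2$ keeps the $\ell_1$-norm of the coefficients bounded. Blocks of this kind are then inserted into shrinking neighbourhoods of $\om=0$.

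\section{On completeness of delays and discrete time processes}\label{secD}

The {\em delays} of a function or of a two-sided sequence $x$ are its translates $x(\cdot-t)$ with $t\ge0$.

\begin{theorem}\label{Th3}
Let $J$ and $W$ be as in Theorem \ref{Th1}.
\begin{itemize}
\item[(i)] The process in Theorem \ref{Th1} can be chosen so that, for $p\in(1,+\infty)$, its delays span $L_p$ if and only if $p\in J$.
\item[(ii)] There exists a real sequence $x$ with $\sum_{n\in\ZZ}W(n)|x(n)|<+\infty$ and with the following properties. The function $\sum_n x(n)e^{-in\om}$ vanishes at $\om=0$ and is positive for $0<|\om|\le\pi$. For every $p\in(1,+\infty)$, the translates of $x$ span $\ell_p(\ZZ)$, and the delays of $x$ span $\ell_p(\ZZ)$ if and only if $p\in J$.
\end{itemize}
\end{theorem}

In the terminology of \cite{LM}, a sequence is bicyclic if its translates span $\ell_p(\ZZ)$, and cyclic if its delays do. Given $p\in(1,2)$, apply (ii) with $J=[p,+\infty]$ and with $J=(p,+\infty]$. Both sequences are bicyclic, and their transforms have the same zero set. Both logarithmic integrals diverge by Szeg\H{o}'s theorem, since $2\in J$. Only the first sequence is cyclic in $\ell_p(\ZZ)$. This gives a positive answer to the question in \cite{LM}, Remark 3.7.

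\section{Proofs}\label{secP}

We write $p'=p/(p-1)$, and we identify functions of $z=i\om$ with functions of $\om$. Let $\BB$ be the algebra of Fourier transforms $G$ of finite measures $\mu_G$ on $\R$. For $\alpha\ge0$, set
\[
\|G\|_{(\alpha)}=\int(1+|t|)^\alpha|\mu_G|(dt),\qquad \|G\|=\|G\|_{(0)} .
\]
These norms are submultiplicative. Let $\BB_+$ correspond to the real measures on $[0,+\infty)$. For $G\in\BB_+$, the number $G(1)$ is the value of the Laplace transform of $\mu_G$ at $z=1$.

Let $[\Phi]_p=\|\F^{-1}\Phi\|_{L_p}$. For a function $\Phi$ on the unit circle $\TT$, the same symbol denotes the $\ell_p$-norm of its Fourier coefficients. On the line, Young's inequality gives
\begin{equation}\label{young}
[G\Phi]_p\le\|G\|\,[\Phi]_p,\qquad [\Phi/(1+z)]_{p_2}\le[\Phi]_{p_1}\quad(p_1\le p_2).
\end{equation}
Both on the line and on the circle, we have $[\Phi]_p\le[\Phi]_1^{1/p}[\Phi]_\infty^{1/p'}$ and
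\begin{equation}\label{sob}
[\Phi]_\infty\le\|\Phi\|_{L_1},\quad
[\Phi]_1^2\le C\|\Phi\|_{L_2}\bigl(\|\Phi\|_{L_2}+\|\Phi'\|_{L_2}\bigr),\quad
\|\Phi\|_{(1/4)}\le C\bigl(\|\Phi\|_{L_2}+\|\Phi'\|_{L_2}\bigr).
\end{equation}
The last two estimates are standard consequences of the Cauchy--Schwarz inequality and Plancherel's theorem.

Fix an even $\varphi\in C^\infty(\R)$ with $0\le\varphi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\varrho_d$ be the probability density proportional to $\varphi(2\om/d)$; it is supported in $[-d,d]$. Finally, let $\kappa_0(t)=e^t\Ind_{\{t\le0\}}$.

\medskip
{\it Proof of Proposition \ref{Pr1}}. Let $K=\F\kappa$, $\kappa\in\K$, and let $c=\lim_{z\to\infty}zK(z)$. Then $K_1=(1+z)K-c$ also corresponds to a kernel from $\K$. If $\w K_1$ corresponds to a kernel from $\w\K$, then so does $\w K=(\w K_1+c)/(1+z)$. Since $K-\w K=(K_1-\w K_1)/(1+z)$, statement (i) follows from (\ref{young}).

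By Krein's theorem, (\ref{KK}) implies that the functions $e^{-i\om t}$, $t\ge0$, span $L_2(|X|^2d\om)$. Hence $\kappa*x$ is an $L_2$-limit of real combinations of delays of $x$. Each delay is a limit of convolutions $\w\kappa*x$, so $2\in\PP(x)$. If (\ref{KK}) fails, there is an outer function $O$ in the Hardy space of the half-plane $\Re z>0$ with $|O|=|X|$ on $i\R$. For $o=\F^{-1}O$, the functions $(\kappa_0-\w\kappa)*x$ and $(\kappa_0-\w\kappa)*o$ have equal $L_2$-norms. The second of them equals $O(1)e^t\ne0$ for $t<0$, whatever $\w\kappa$ is. Hence $2\notin\PP(x)$. $\Box$

\medskip
We will use one test for predictability and one test for its failure.

\begin{lemma}\label{L1}
Let $x\in L_1\cap L_\infty$ and $p\in[1,+\infty]$.
\begin{itemize}
\item[(i)] Let $G_n\in\BB_+$, $G_n(1)=1$, and $[G_nX]_p\to0$. Then, for every real $\kappa\in L_1$, the function $\kappa*x$ is an $L_p$-limit of functions $\w\kappa*x$ with $\w\kappa\in\w\K\cap L_1$. In particular, $p\in\PP(x)$.
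\item[(ii)] Let $f_n\in L_1$ be bounded in $L_{p'}$, and let $h_n\in L_2$ vanish for $t<0$ (these functions may be complex). If $\|f_n*x-h_n\|_{L_2}\to0$ and $\inf_n|\int_0^\infty e^{-t}h_n(t)dt|>0$, then $p\notin\PP(x)$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{L1}}. The kernels $\kappa$ with the property stated in (i) form a closed subspace $S$ of the real space $L_1$, and $S$ contains all causal kernels. The identity
\[
\kappa_1*\kappa_2-\w\kappa_1*\w\kappa_2=(\kappa_1-\w\kappa_1)*\kappa_2+\w\kappa_1*(\kappa_2-\w\kappa_2),
\]
with $\w\kappa_1$ chosen first, shows that $S$ is closed under convolution. Since $G_n(1)=1$, the kernel $\kappa_0-\kappa_0*\mu_{G_n}$ vanishes for $t<0$. Also, $\kappa_0*\mu_{G_n}*x\to0$ in $L_p$. Hence $S$ contains $\kappa_0$, and therefore all functions $t^ke^t\Ind_{\{t\le0\}}$. These span $L_1(-\infty,0)$ by uniqueness for the Laplace transform. This proves (i).

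For (ii), let $\w\kappa\in\w\K$ and $y=(\kappa_0-\w\kappa)*x$. Since $\kappa_0-\w\kappa\in L_2$,
\[
(f_n*y)(0)=((\kappa_0-\w\kappa)*h_n)(0)+o(1)=\int_0^\infty e^{-t}h_n(t)\,dt+o(1).
\]
H\"older's inequality now gives a positive lower bound for $\|y\|_{L_p}$ that does not depend on $\w\kappa$. $\Box$

\medskip
{\it Proof of Proposition \ref{Pr2}}. For the first statement, it suffices to take $q=1$ and $p\in(1,2]$. Let $\phi_0=1-\varphi$ and $\phi_k(\om)=\varphi(2^{k-1}\om)-\varphi(2^k\om)$, $k\ge1$. We have $[X\phi_k]_1\le C$ and $[X\phi_k]_2\le C\exp(-c2^{k-2})$. By H\"older's inequality, there is $c_1>0$ such that
\begin{equation}\label{dyad}
[X\phi_k]_p\le C\exp(-c_12^k),\qquad k\ge0 .
\end{equation}
For the process in the second statement, (\ref{dyad}) holds with $p=1$ by (\ref{sob}).

For $\gamma\ge2$, let $\Xi(z)=z^{-1}\log(1+\gamma z)=\int_0^\gamma(1+\sigma z)^{-1}d\sigma$. Then $\Xi\in\BB_+$, and on the imaginary axis
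\[
0\le\Re\Xi\le\frac{\pi}{2|\om|},\qquad |\Xi|+|\om\Xi'|\le \frac{C\log(2+\gamma|\om|)}{|\om|}.
\]
Fix $\theta\in(0,c_1/\pi)$. On the support of $\phi_k$, the function $e^{\theta\Xi}$ equals $1+(e^{\theta\Xi}-1)(1-\varphi(2^{k+1}\om))$. By (\ref{sob}), the norm of the latter function in $\BB$ is at most $C4^k\exp(\pi\theta2^k)\log\gamma$. Summation over $k$ gives $[e^{\theta\Xi}X]_p\le C\log\gamma$, whereas $e^{\theta\Xi(1)}=(1+\gamma)^\theta$. It remains to let $\gamma\to+\infty$ and apply Lemma \ref{L1}(i). $\Box$

\medskip
We turn to the periodic blocks. As in the theory of Riesz products and in \cite{LO}, we use products of lacunary dilations. For $u(w)=\sum_k u_kw^k$ with $[u]_1<+\infty$, set
\[
(\Pi_{m,n}u)(w)=\prod_{j=0}^{n-1}u(w^{m^j}),\qquad w\in\TT .
\]
If only powers with $|k|<m/2$ are present in $u$, then $[u(w)f(w^m)]_p=[u]_p[f]_p$ for any $f$. Separating the remaining powers and using induction in $n$, we obtain in general that
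\begin{equation}\label{tens}
[\Pi_{m,n}u]_p\le\Bigl([u]_p+\sum_{|k|\ge m/2}|u_k|\Bigr)^n .
\end{equation}

\begin{lemma}\label{L2}
Let $1<r<s<+\infty$. There exists $b>0$ with the following property. For every $B>0$, there are $v,g,h\in C^\infty(\TT)$ with real Fourier coefficients such that $v>0$, the functions $g$ and $h$ are analytic in the unit disc, $g(0)=h(0)=1$, and
\[
[v]_1<e^b,\qquad [h/v]_{r'}<e^b,\qquad [gv]_s<e^{-2B}.
\]
\end{lemma}

{\it Proof of Lemma \ref{L2}}. {\it Step 1: one factor.} Fix a smooth probability density $\psi$ supported in $(1,2)$. For small $\delta>0$, let
\[
\Psi(\zeta)=\int_1^2e^{-\sigma\zeta}\psi(\sigma)\,d\sigma,\qquad
\zeta_\delta(w)=\delta\frac{1+w}{1-w},\qquad
\Psi(\zeta_\delta(w))=\sum_{k\ge0}a_k(\delta)w^k .
\]
The last function is bounded by $1$ in the disc, and $a_0(\delta)=\Psi(\delta)\ge1-2\delta$. Carath\'eodory's inequality for $1-\Psi(\zeta_\delta)$ gives $|a_k(\delta)|\le4\delta$ for $k\ge1$.

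For $w=e^{i\theta}$, we have $\zeta_\delta=i\xi$, where $\xi=\delta\cot(\theta/2)$, and
\[
\frac{d}{d\theta}\Psi(i\xi)=-\frac{\delta^2+\xi^2}{2\delta}\,\frac{d}{d\xi}\Psi(i\xi).
\]
Since $\Psi(i\xi)$ is a Schwartz function of $\xi$, this derivative has total variation at most $C/\delta$. Hence $|a_k(\delta)|\le C\min(\delta,\delta^{-1}k^{-2})$ for $k\ge1$, and
\begin{equation}\label{ak}
\sum_{k\ge1}|a_k(\delta)|^p\le C_p\,\delta^{p-1},\qquad 1\le p<+\infty .
\end{equation}

Let $\beta=\Psi(-\delta/2)-\Psi(\delta/2)$, so that $\beta\ge\delta$. Let $\lambda=(\delta/(2C_s))^{s'-1}<1$. Define entire functions
\[
{\sf G}(\zeta)=1+\frac\lambda\beta\bigl(\Psi(-\zeta/2)-\Psi(-\delta/2)\bigr),\qquad
{\sf H}(\zeta)=\frac{\Psi(\zeta)}{\Psi(\delta)} .
\]
Both equal $1$ at $\zeta=\delta$. Let $g_*={\sf G}(\zeta_\delta)$ and $h_*={\sf H}(\zeta_\delta)$ on $\TT\setminus\{1\}$. On this set, $\Psi(-\zeta_\delta/2)$ is the complex conjugate of $\Psi(\zeta_{\delta/2})$. Therefore,
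\[
g_*(w)=1-\lambda+\frac\lambda\beta\sum_{k\ge1}a_k(\delta/2)\,w^{-k}.
\]
By (\ref{ak}), the norms $[g_*]_1$ and $[h_*]_1$ are finite, and
\[
[g_*]_s^s\le1-\lambda+C_s\lambda^s/\delta=1-\lambda/2,\qquad [h_*]_{r'}^{r'}\le1+C\delta^{r'-1}.
\]

{\it Step 2: many factors.} Let $n=\lceil\delta^{1-r'}\rceil$. Then $[h_*]_{r'}^n\le C_*$, where $C_*$ does not depend on $\delta$. On the other hand, $[g_*]_s^n\le\exp(-c\delta^{s'-r'})\to0$ as $\delta\to0$, because $s'<r'$. Using (\ref{tens}), we fix first $\delta$ and then $m$ such that
\[
[\Pi_{m,n}g_*]_s<e^{-2B}/4,\qquad [\Pi_{m,n}h_*]_{r'}<2C_* .
\]

{\it Step 3: covering the notches by zeros.} Let $\nu=m^{n-1}$. For $\rho\in(0,1)$, write $Z_j=\zeta_\delta(\rho w^{m^j})$ and set
\[
v=|1-\rho w^\nu|^2\prod_{j=0}^{n-1}e^{-\Re Z_j},\qquad
g=\prod_{j=0}^{n-1}{\sf G}(Z_j),\qquad
h=(1-\rho w^\nu)^4\prod_{j=0}^{n-1}{\sf H}(Z_j).
\]
These functions have the required qualitative properties. Each of $v$, $gv$, and $h/v$ has the form $\pi_\rho(w)\prod_j U(Z_j)$. Here $|\pi_\rho(w)|=|1-\rho w^\nu|^2$, the $\theta$-derivative of $\pi_\rho$ is bounded uniformly in $\rho$, and $U(\zeta)$ is, respectively,
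\[
e^{-\Re\zeta},\qquad {\sf G}(\zeta)e^{-\Re\zeta},\qquad {\sf H}(\zeta)e^{\Re\zeta}.
\]
Since $\psi$ is supported in $(1,2)$, each $U$ is bounded together with its gradient for $\Re\zeta\ge0$.

Further, $|dZ_j/d\theta|\le2\delta m^j|1-\rho w^{m^j}|^{-2}$. The quantity $|1-\rho w|$ is comparable with $1-\rho+|1-w|$, and $m^j$ divides $\nu$. Hence $|1-\rho w^\nu|\le C\nu|1-\rho w^{m^j}|$. It follows that $v$, $gv$, $h/v$, and their first derivatives are bounded uniformly in $\rho$.

As $\rho\to1$, these three functions converge at all points with $w^\nu\ne1$ to
\[
|1-w^\nu|^2,\qquad |1-w^\nu|^2\,\Pi_{m,n}g_*,\qquad -w^\nu(1-w^\nu)^2\,\Pi_{m,n}h_* .
\]
Thus they converge in $L_2(\TT)$ and, by the second estimate in (\ref{sob}), in the norm $[\,\cdot\,]_1$. The polynomial factors in the limits have $[\,\cdot\,]_1$-norm $4$. The lemma follows with $e^b=8C_*+5$ and $\rho$ close to $1$. $\Box$

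\medskip
The next lemma moves a block into a small neighbourhood of $\om=0$. Let $P(z)=z^2/(1+z)^4$.

\begin{lemma}\label{L3}
Let $1<r<s<+\infty$ and $\e>0$. Let $W$ be a subpolynomial weight, and let $Q\in\BB$ satisfy $\|Q\|_{(1/4)}<+\infty$. There exist $G,H\in\BB_+$ and an even positive $V\in C^\infty(\R)$, equal to $1$ for $|\om|\ge\e$, such that
\begin{itemize}
\item[(a)] $\|W\F^{-1}(QP(V-1))\|_{L_1}<\e$ and $[QP(V-1)]_\infty<\e$;
\item[(b)] $G(1)\ge1/2$ and $[GQPV]_s<\e$;
\item[(c)] $|H(1)-1|<\e$ and $[P(H/V-1)]_{r'}<\e$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{L3}}. Let $b$ be as in Lemma \ref{L2}. We choose a small $\eta\in(0,1)$, then a large $B$, then $v,g,h$ from Lemma \ref{L2}, then numbers $M$, $A$, $\alpha$, and finally a large integer $N$. The constants $C$ depend on $r$ and $s$ only. The symbols $O$ and $o$ refer to $N\to+\infty$ with all earlier choices fixed. Set
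\[
\ell=\eta/N,\qquad \tau=e^{-AN},\qquad T=\lceil\tau^{-2}\rceil .
\]

{\it Step 1: slowly varying factors.} Let $\check\varphi=\F^{-1}\varphi$ and $\Lambda_\ell(z)=2\ell\int_0^\infty\check\varphi(\ell t)e^{-zt}dt$. Then $\Lambda_\ell\in\BB_+$. Integration by parts and the Poisson formula give, for all $\ell\in(0,1]$,
\begin{equation}\label{Lam}
\Re\Lambda_\ell(i\om)=\varphi(\om/\ell),\quad |\Lambda_\ell(i\om)|\le\frac{C\ell}{|\om|},\quad
|\Lambda_\ell'(i\om)|\le\frac{C\ell}{\om^2},\quad \frac{\ell}{C}\le\Lambda_\ell(1)\le C\ell .
\end{equation}
Suppose that a smooth function $\Theta$ satisfies $|\Theta|\le\mu/|\om|$, $|\Theta'|\le\mu/\om^2$, and $\Re\Theta\le\mu_0$, where $\mu_0\ge0$. Then $|e^\Theta-1|\le e^{\mu_0}|\Theta|$. Since $|P|=\om^2(1+\om^2)^{-2}$ and $|P'|=2|\om|(1+\om^2)^{-2}$, (\ref{sob}) gives
\begin{equation}\label{slow}
\|P(e^\Theta-1)\|_{(1/4)}+[P(e^\Theta-1)]_p\le C\mu e^{\mu_0},\qquad 1\le p\le+\infty .
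\end{equation}

{\it Step 2: rapidly varying factors.} Write $f_N=\Pi_{M,N}f$ for $f=v,g,h$. By (\ref{tens}), we can fix $M$ such that
\[
[g_Nv_N]_s\le e^{-2BN},\qquad [h_N/v_N]_{r'}\le e^{bN}\qquad\hbox{for all }N .
\]
Let $\chi=\Ind_{[-3\ell/4,3\ell/4]}*\varrho_\tau$. For large $N$, this function equals $1$ on $[-\ell/2,\ell/2]$ and vanishes outside $[-\ell,\ell]$. Its inverse transform satisfies $|\check\chi(t)|\le C\min(1,|t|^{-1},\tau^{-1}t^{-2})$. Therefore, for $0<\alpha\le1/4$ and $1\le p\le+\infty$,
\begin{equation}\label{chi}
[\chi]_s+[\chi]_{r'}\le C,\quad [\chi]_1=O(N),\quad \|\chi\|_{(\alpha)}=O(\tau^{-\alpha}),\quad
\|\check\chi\,\Ind_{\{|t|\ge T/2\}}\|_{L_p}\le C\tau .
\end{equation}
For $f=v,g,h$, define
\[
\widetilde f(\sigma,w)=1+\sigma(f_N(w)-1),\quad \sigma\in[0,1],\qquad f^\sharp(\om)=\widetilde f(\chi(\om),e^{-iT\om}).
\]
Let $\Gamma$ be any of $\widetilde v$, $\widetilde g$, $\widetilde h$, $1/\widetilde v$, $\widetilde g\,\widetilde v$, $\widetilde h/\widetilde v$. Expand it as $\Gamma(\sigma,w)=\sum_k\Gamma_k(\sigma)w^k$, and note that $\Gamma(0,w)=1$. The $C^2(\TT)$-norms of $f_N$ grow at most exponentially in $N$, and $\widetilde v\ge\min(1,\min v)^N$. Hence there is $D>1$, independent of $A$ and $N$, such that
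\[
\sum_k\|\Gamma_k\|_{C^1[0,1]}\le D^N .
\]
Let $\Delta_k(\sigma)=\Gamma_k(\sigma)-(1-\sigma)\Gamma_k(0)-\sigma\Gamma_k(1)$. Then
\[
\Gamma(\chi,e^{-iT\om})-(1-\chi)=\sum_k\Gamma_k(1)\,\chi\, e^{-ikT\om}+\sum_k\Delta_k(\chi)\,e^{-ikT\om}.
\]
The function $\Delta_k(\chi)$ is supported on two intervals of length $2\tau$, and $|\chi'|\le C/\tau$. By (\ref{sob}), $[\Delta_k(\chi)]_p\le C\tau^{1-1/p}\|\Gamma_k\|_{C^1}$. To estimate the first sum, we use the last bound in (\ref{chi}) and the fact that the translates of $\check\chi\,\Ind_{\{|t|<T/2\}}$ by multiples of $T$ do not overlap. This gives
\begin{equation}\label{fast}
[\Gamma(\chi,e^{-iT\om})-(1-\chi)]_p\le[\chi]_p\,[\Gamma(1,\cdot)]_p+CD^N\tau^{1-1/p},\qquad 1\le p<+\infty .
\end{equation}
Choose $A$ so large that $D^{2N}\tau^{\min(1/s',1/r)}\le e^{-3BN}$. Applying (\ref{fast}) with $p=s$, $p=r'$, and $p=1$, we obtain
\begin{equation}\label{sharp}
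[g^\sharp v^\sharp-(1-\chi)]_s=O(e^{-2BN}),\quad [h^\sharp/v^\sharp-1]_{r'}=O(e^{bN}),\quad
\|v^\sharp\|+\|1/v^\sharp\|=O(ND^N).
\end{equation}

The function $g^\sharp-1$ is the transform of $\sum_{k\ge1}c_k\check\chi(t-kT)$, where the $c_k$ are real and $\sum|c_k|\le D^N$. Let $g^+\in\BB_+$ be obtained from $g^\sharp$ by restricting this sum to $t\ge0$, and define $h^+$ in the same way. By (\ref{chi}), $\|g^+-g^\sharp\|\le CD^N\tau$ and $|g^+(1)-1|\le CD^N(\tau+e^{-T/2})$, and the same holds for $h$. Thus
\begin{equation}\label{plus}
g^+(1)\to1,\qquad h^+(1)\to1,\qquad
\|(g^+-g^\sharp)v^\sharp\|+\|(h^+-h^\sharp)/v^\sharp\|=O(e^{-2BN}).
\end{equation}

{\it Step 3: the functions $V$, $G$, $H$.} Set
\[
V=e^{-bN\varphi(\om/\ell)}\,v^\sharp,\qquad
G=e^{BN(\Lambda_{\ell/4}-\Lambda_{\ell/4}(1))}\,g^+,\qquad
H=e^{-3bN\Lambda_\ell}\,h^+ .
\]
Then $G,H\in\BB_+$. The function $V$ is smooth, even, positive, and equal to $1$ for $|\om|\ge2\ell$.

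Let us verify (a). We have
\[
V-1=\bigl(e^{-bN\varphi(\om/\ell)}-1\bigr)+e^{-bN}\chi(\om)\bigl(v_N(e^{-iT\om})-1\bigr).
\]
Let $\w v_k$ be the Fourier coefficients of $v$. Since $1+T|\sum_{j<N}k_jM^j|\le TM^N\prod_j(1+|k_j|)$, the $\|\cdot\|_{(\alpha)}$-norm of the second term is
\[
O\Bigl(e^{-bN}\tau^{-\alpha}\Bigl\{1+(TM^N)^\alpha\Bigl(\sum_k|\w v_k|(1+|k|)^\alpha\Bigr)^N\Bigr\}\Bigr).
\]
As $[v]_1<e^b$, this is $o(1)$ for a sufficiently small fixed $\alpha\in(0,1/4]$. Recall that $W$ is bounded by a multiple of $(1+|t|)^\alpha$. To the first term, we apply (\ref{slow}) with $\mu=C\eta$ and $\mu_0=0$. Both quantities in (a) are therefore at most
\begin{equation}\label{esta}
C\eta\,\|Q\|_{(1/4)}\sup_t\frac{W(t)}{(1+|t|)^{1/4}}+o(1).
\end{equation}

Let us verify (c). Set $E=\exp(-3bN\Lambda_\ell+bN\Re\Lambda_\ell)$ and $E_1=\exp(-3ibN\Im\Lambda_\ell)$. On the support of $\chi$, we have $E=e^{-2bN}E_1$. Hence
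\[
P(H/V-1)=P(E-1)+e^{-2bN}PE_1\,(h^\sharp/v^\sharp-1)+PE\,(h^+-h^\sharp)/v^\sharp .
\]
By (\ref{slow}), $[P(E-1)]_{r'}\le C\eta$ and $[PE_1]_1+[PE]_{r'}\le C$. Now (\ref{Lam}), (\ref{sharp}), and (\ref{plus}) give
\begin{equation}\label{estc}
[P(H/V-1)]_{r'}+|H(1)-1|\le C\eta+o(1).
\end{equation}

Let us verify (b). We have $G(1)=g^+(1)\to1$. Set
\[
E_2=\exp(BN\Lambda_{\ell/4}-bN\Re\Lambda_\ell),\qquad E_3=\exp(iBN\Im\Lambda_{\ell/4}-bN\Re\Lambda_\ell).
\]
By (\ref{slow}), $[PE_2]_p=O(e^{BN})$ and $[PE_3]_p\le C(1+B\eta)$ for all $p$. By (\ref{sharp}) and (\ref{plus}),
\[
[PE_2\,(g^+v^\sharp-(1-\chi))]_s=O(e^{-BN}).
\]
Since $\Re\Lambda_{\ell/4}=0$ wherever $\chi\ne1$, we also have
\[
[PE_2(1-\chi)]_s=[PE_3(1-\chi)]_s\le[PE_3]_s+[PE_3]_1[\chi]_s\le C(1+B\eta).
\]
Finally, $GV=\exp(-BN\Lambda_{\ell/4}(1))\,E_2\,g^+v^\sharp$, so (\ref{Lam}) gives
\begin{equation}\label{estb}
[GQPV]_s\le C\|Q\|(1+B\eta)e^{-B\eta/C}+o(1).
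\end{equation}
A small $\eta$ makes the main terms in (\ref{esta}) and (\ref{estc}) less than $\e$. A large $B$ then does the same in (\ref{estb}). It remains to take $N$ large. $\Box$

\medskip
{\it Proof of Theorem \ref{Th1}}. For $J=[1,+\infty]$, we take the Schwartz function from the second statement of Proposition \ref{Pr2}. For the other cases, let
\[
Q_0=-\frac{(1+z)^2}{(1-z)^2},\qquad R_0=\frac1{Q_0},\qquad X_0=PQ_0=\frac{\om^2}{(1+\om^2)^2},\qquad F_0=\frac{PR_0}{1+z}.
\]
Since $F_0X_0=P^2/(1+z)$, Lemma \ref{L1}(ii) shows that $x_0=\F^{-1}X_0$ is not predictable for any $p$. This settles the case of the empty set.

For any remaining $J$, there are numbers $1<r_k<s_k<+\infty$ such that
\begin{equation}\label{rs}
p\in J\ \Rightarrow\ p\ge s_k\hbox{ for large }k,\qquad p\notin J\ \Rightarrow\ p\le r_k\hbox{ for large }k .
\end{equation}
Indeed, let both sequences tend to $p_0$ from above if $J=(p_0,+\infty]$, and from below if $J=[p_0,+\infty]$.

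For $k=1,2,\dots$, let $V_k,G_k,H_k$ be given by Lemma \ref{L3} with $r=r_k$, $s=s_k$, $Q=Q_{k-1}$, and
\[
\e=\e_k=2^{-k-1}\Bigl(1+\max_{j<k}(\|G_j\|+\|R_j\|)\Bigr)^{-1},\qquad G_0=1 .
\]
Then set
\[
Q_k=Q_{k-1}V_k,\qquad R_k=R_{k-1}H_k/V_k,\qquad X_k=PQ_k,\qquad F_k=\frac{PR_k}{1+z}.
\]
The functions $V_k-1$ and $1/V_k-1$ are smooth and compactly supported. Hence $\|Q_k\|_{(1/4)}$ and $\|R_k\|$ are finite, and the induction can continue. The functions $x_k=\F^{-1}X_k$ and $f_k=\F^{-1}F_k$ belong to $L_1\cap L_\infty$.

By Lemma \ref{L3}(a), the $x_k$ converge uniformly and in $L_1(W\,dt)$ to a real even process $x$. This gives (iii). Moreover,
\begin{equation}\label{tail}
(\|G_k\|+\|R_k\|)\,\|x-x_k\|_{L_p}\le2^{-k},\qquad 1\le p\le+\infty .
\end{equation}
We have $X(0)=0$, and $X=X_k$ for $|\om|\ge2^{-k}$. This gives (ii).

Let $p\in J$. By Lemma \ref{L3}(b) and (\ref{tail}), $[G_kX]_{s_k}\le\e_k+2^{-k}$. By (\ref{young}) and (\ref{rs}), the functions $2G_k/(G_k(1)(1+z))$ satisfy the assumptions of Lemma \ref{L1}(i). Hence $p\in\PP(x)$.

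Let $p\notin J$. For large $k$, we have $p'\ge r_k'$. By (\ref{young}) and Lemma \ref{L3}(c),
\[
\|f_k-f_{k-1}\|_{L_{p'}}\le\|R_{k-1}\|\,[P(H_k/V_k-1)]_{r_k'}\le2^{-k}.
\]
Thus the $f_k$ are bounded in $L_{p'}$. By (\ref{tail}), $\|f_k*x-f_k*x_k\|_{L_2}\to0$. The transform of $f_k*x_k$ is $P^2H_1\cdots H_k/(1+z)$. It belongs to $\BB_+$, and its value at $z=1$ is at least $P(1)^2/4$. By Lemma \ref{L1}(ii), $p\notin\PP(x)$. This proves (i). $\Box$

\medskip
{\it Proof of Theorem \ref{Th2}}. We combine Wiener's local inversion with a smooth outer function of the kind introduced by Carleson \cite{Car}. We may assume that $\alpha\le1$ and $\|X\|_{(\alpha)}\le1$. Below, the constants may depend on $x$ and $\alpha$.

Since $\|\check\varphi(\cdot-t)-\check\varphi\|_{L_1}\le C|t|^\alpha$, there is $C_0\ge1$ such that
\begin{equation}\label{loc}
\bigl[(X-X(i\om_0))\,\varphi((\om-\om_0)/d)\bigr]_1\le C_0d^\alpha,\qquad \om_0\in\R,\quad d>0 .
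\end{equation}
For $k\ge0$, define $d_k$ by $C_0d_k^\alpha=2^{-k-3}$. By (\ref{loc}), $X$ changes by at most $2^{-k-3}$ over a distance $d_k$. Let
\[
\chi_k=\Ind_{\{|X|<3\cdot2^{-k-1}\}}*\varrho_{d_k},\qquad \theta_k=\chi_k-\chi_{k+1},\qquad u=\sum_{k\ge0}\chi_k .
\]
Then $\chi_k=1$ where $|X|\le2^{-k}$, and $\chi_k=0$ where $|X|\ge2^{1-k}$. Hence $\theta_k$ is supported in
\[
S_k=\{\om:\ 2^{-k-1}\le|X(i\om)|\le2^{1-k}\},
\]
and $\sum_k\theta_k=1$ wherever $X\ne0$. Also, $0\le u\le2+\log_2(1/|X|)$. As (\ref{KK}) fails, $X\neq0$ a.e.\ and $u/(1+\om^2)\in L_1$.

We have $u\ge k$ on $S_k$. Within the distance $d_k$ from $S_k$, we have $u\le k+4$, and only the $\chi_j$ with $|j-k|\le2$ can be non-constant. Therefore, $|u^{(n)}|\le C_nd_k^{-n}$ there for $n\ge1$.

Let $\Omega$ be analytic for $\Re z>0$, with the real part equal to the Poisson integral of $u$. It is smooth up to the boundary near the points where $X\ne0$, and
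\[
\Omega'(z)=-\frac1\pi\int_{-\infty}^\infty\frac{u(\xi)\,d\xi}{(z-i\xi)^2}.
\]
For $\om\in S_k$, split $u$ into $u(\xi)\varphi(2(\xi-\om)/d_k)$ and the remainder. By rescaling, the first part contributes at most $C(k+1)/d_k$ to $|\Omega'(i\om)|$. The remainder vanishes for $|\xi-\om|\le d_k/2$ and contributes at most $C(1+\om^2)d_k^{-2}$. Thus $|\Omega'(i\om)|\le C(1+\om^2)d_k^{-2}$ on $S_k$.

Fix $m>(1+4/\alpha)\log2$, and let $H=(1+z)^{-4}e^{-m\Omega}$. This function is the Laplace transform of a causal function from $L_2$, and $H(1)\ne0$. On the imaginary axis,
\[
|H\theta_k|+|(H\theta_k)'|\le Ce^{-mk}d_k^{-2}(1+\om^2)^{-1}.
\]
For fixed $k$, take a smooth partition of unity $\psi_j(\om)=\psi_*(2\om/d_k-j)$, $j\in\ZZ$, where $\psi_*$ is a fixed function supported in $[-1,1]$. If the support of $\psi_j$ meets $S_k$, choose a point $\om_j$ in the intersection. On this support, $1/X$ coincides with
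\[
\bigl(X(i\om_j)+(X-X(i\om_j))\,\varphi((\om-\om_j)/d_k)\bigr)^{-1}.
\]
By (\ref{loc}) and the Neumann series, this is an element of $\BB$ of norm at most $2^{k+2}$. Using (\ref{sob}), we obtain
\[
[H\theta_k/X]_1\le\sum_j2^{k+2}[H\theta_k\psi_j]_1\le C2^ke^{-mk}d_k^{-3}\sum_j\frac1{1+\om_j^2}\le C2^ke^{-mk}d_k^{-4}.
\]
By the choice of $m$, these bounds are summable. Hence $f=\sum_k\F^{-1}(H\theta_k/X)$ belongs to $L_1$, and $\F(f*x)=H$ a.e. Lemma \ref{L1}(ii) with $f_n=f$ shows that $+\infty\notin\PP(x)$. Both statements now follow from Proposition \ref{Pr1}. $\Box$

\medskip
{\it Proof of Theorem \ref{Th3}}. Let $x$ be the process constructed for Theorem \ref{Th1}, and let $1<p<+\infty$. If its delays span $L_p$, then $p\in\PP(x)=J$. Conversely, for $p\in J$, the assumption of Lemma \ref{L1}(i) was verified above; for $J=[1,+\infty]$, it follows from the proof of Proposition \ref{Pr2} and (\ref{young}). So the closed span of the delays contains $L_1*x$. By Theorem \ref{Th1}(ii), it contains all functions whose transforms are smooth and compactly supported in $\R\setminus\{0\}$. These are dense in $L_p$. This proves (i).

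In (ii), only $J\cap(1,+\infty)$ matters, so we may assume that (\ref{rs}) holds. We repeat Lemma \ref{L3} and the proof of Theorem \ref{Th1} for measures on $\ZZ$ and $2\pi$-periodic functions of $\om$. The functions $\chi$ and $\varphi(\om/\ell)$ are extended periodically from $[-\pi,\pi]$, and we take
\[
P=(1-e^{-z})^2,\qquad Q_0=-e^z,\qquad
\Lambda_\ell(z)=\ell\check\varphi(0)+2\ell\sum_{n\ge1}\check\varphi(\ell n)e^{-nz}.
\]
Then $X_0=4\sin^2(\om/2)$. Relations (\ref{Lam}) hold for $|\om|\le\pi$: the first by Poisson summation, the next two by summation by parts, and the last by the Poisson formula in the disc. Since $|P|\le\om^2$ and $|P'|\le2|\om|$, (\ref{slow}) holds as well.

The Fourier coefficients of $\chi$ are the numbers $\check\chi(n)$, so (\ref{chi}) holds with $\ell_p$-norms. As $T$ is an integer and (\ref{sob}) is valid on the circle, Steps 2 and 3 of Lemma \ref{L3} are unchanged. In the induction, we omit the factors $1/(1+z)$ and $2/(1+z)$, because the $\ell_p$-norms decrease in $p$.

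The proof of Lemma \ref{L1} applies with $\kappa_0(n)=e^n\Ind_{\{n\le0\}}$ and with sums in place of integrals. For $p\in J$, it shows that the closed span of the delays contains $\ell_1*x$. For $p\notin J$, it shows that $\kappa_0*x$ is outside the closed span of $x(\cdot-n)$, $n\ge1$; after a shift, the delays with $n\ge0$ are incomplete too. Finally, $\ell_1*x$ is dense in $\ell_p$ for every $p\in(1,+\infty)$, as in (i). $\Box$

\section{Discussion and future research}\label{secC}

The results show that the notions of predictability defined in \cite{D17} for different $p$ are pairwise distinct, already for single processes with one spectral zero.
\begin{enumerate}
\item For $p>2$, predictability is not a property of $|X|$ alone, provided that processes from $L_2\cap L_\infty$ are admitted. The process in Corollary \ref{Cor1}(a) has the same amplitude spectrum as the causal process $o$ in the proof of Proposition \ref{Pr1}, and $o$ is not predictable in any $L_p$-norm.

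\item The function $\Psi(\zeta_\delta)$ in Lemma \ref{L2} is an average of atomic singular inner functions. A related effect, the existence of singular inner functions that are cyclic in the analytic $\ell_p$ spaces with $p>2$, is studied in \cite{DS}. The endpoint $p=1$ belongs to the old subject of invariant subspaces of the Wiener algebra, and we claim no priority for the failure of the logarithmic criterion at that endpoint alone.

\item The predictors in Theorem \ref{Th1} are built together with the process. Unlike the predictors of \cite{D17}, they are not designed for a class given by a spectral majorant. We have not estimated their sensitivity to noise.

\item Theorem \ref{Th2} settles the range $p\ge2$ under a power moment condition. It does not say which sets $\PP(x)\cap[1,2)$ are possible under this condition.

\item The spectrum in our main construction has increasingly deep notches as $\om\to0$. We do not know if a bounded integrable process with $|X(i\om)|$ comparable to $\om^2(1+\om^2)^{-2}$ can be predictable for some finite $p>2$.
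\end{enumerate}

\end{document}
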